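# Superpolynomial lower bounds for sticky PDMP samplers in sparse image denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bierkens, Grazzi, van der Meulen and Schauer use the sticky Zig-Zag sampler to denoise an image with $d$ pixels, under a Gaussian smoothing prior with atoms of weight $1/\kappa$ at zero. We show that no polynomial bound on the running time holds for this model in the sparse limit. Let $\kappa=d^{-u}$, with $u>0$ below an explicit constant. There is an explicit brightness $x_*$, of order $\sqrt{\log d}$, with the following property. Suppose that the true image is $x_*$ times a fixed bounded profile, which crosses the level one on a patch where it is Lipschitz. Then, for typical noise, the total squared error of the estimated inclusion probabilities exceeds a positive power of $d$ until time $\exp(\exp(c(\log d)^{2/3}))$. This holds even when the sampler starts from an exact posterior draw. It applies to every sampler with continuous paths and polynomially bounded speed, and to the Gibbs sampler. The level $x_*$ is sharp: if the absolute intensity stays below $(1-\varepsilon)x_*$, the stationary sticky Zig-Zag sampler needs only polynomial time.

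## 1 Introduction

### 1.1 Overview

Let $x^0$ be an image on the grid $V=\{1,\dots,n\}^2$, with $d=n^2$ pixels. We observe $Y_i=x^0_i+Z_i$, where the $Z_i$ are independent $N(0,\sigma^2)$ variables. Section 4.2 of Bierkens et al. (2023), henceforth [BGMS], uses the prior
$$
\mu_0(dx)\propto \exp\big(-\tfrac12x'(c_1\Lambda+c_2I)x\big)\prod_{i\in V}\big(dx_i+\kappa^{-1}\delta_0(dx_i)\big),
$$
where $\Lambda$ is the graph Laplacian of the grid and $c_1,c_2>0$. The posterior is
$$
\mu(dx)\propto e^{-\Psi(x)}\prod_{i\in V}\big(dx_i+\kappa^{-1}\delta_0(dx_i)\big),\qquad \Psi(x)=\tfrac12x'Qx-h'x, \tag{1.1}
$$
with $Q=c_1\Lambda+mI$, $m=c_2+\sigma^{-2}$ and $h=Y/\sigma^2$.

Following [BGMS, Eq. (4.1)], we assess a sampler $X$ through its estimates of the inclusion probabilities $p_i=\mu(x_i\ne0)$:
$$
\mathcal E(T)=\mathbb E\sum_{i\in V}\big(\hat p_i(T)-p_i\big)^2,\qquad \hat p_i(T)=\frac1T\int_0^T\mathbf 1\{X_i(t)\ne0\}\,dt. \tag{1.2}
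$$
The expectation is over the sampler, with the data fixed. For $T$ independent draws, $\mathcal E(T)\le d/(4T)$.

The target (1.1) looks favourable. The potential is quadratic, its condition number is at most $1+8c_1/m$, and the interactions are local and attractive. For targets concentrated on the null model, [BGMS, Table 2] argues heuristically that the sticky Zig-Zag sampler needs time of order $\log d$ or $d$. One might hope for a polynomial bound on (1.1), at least for smooth images and typical noise. We show that there is none when $\kappa$ is allowed to tend to zero.

The mechanism is as follows. At one brightness $x_*$, a region of zero pixels and a region of non-zero pixels have the same posterior weight per unit area. A smooth image that crosses $x_*$ has a wide band where this is nearly true. Inside the band, the noise creates large patches whose pixels are switched on together with probability about one half. Switching such a patch on or off requires an interface, whose cost is proportional to the width of the patch. We find such patches with width $\exp(c(\log\frac1\kappa)^{2/3})$.

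### 1.2 Related literature

Piecewise deterministic Markov process (PDMP) samplers for targets with atoms were introduced in [BGMS] and by Chevallier et al. (2023). Chin and Nishimura (2025) give variants with deterministic sticking times and Hamiltonian dynamics. Shiba et al. (2026) extend sticky samplers to manifolds, and observe numerically that rare visits to a submodel can slow mixing. We know of no earlier rigorous lower bound for these samplers on (1.1).

For variable selection in linear regression, Yang et al. (2016) prove polynomial mixing of a Metropolis sampler under assumptions that separate large coefficients from negligible ones. They also give a regression example with slow mixing. A smooth image has no such separation between its coefficients.

The closest results concern the planar random field Ising model. Disorder removes its phase transition (Imry and Ma, 1975; Aizenman and Wehr, 1990). At fixed parameters, El Alaoui et al. (2023) show that Glauber dynamics mixes in polynomial time. At low temperature they use rare regions to prove a lower bound $\exp((\log n)^c)$, with $c<1$. Ding and Wirth (2023) identify the length at which weak disorder starts to matter. Their bound on lattice animals, which they trace to Leighton and Shor and to Talagrand, is the source of our exponent $2/3$. The idea that relaxation times are exponential in a power of the correlation length goes back to Villain (1985) and Fisher (1986).

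The law of the support under (1.1) is not an Ising model. It has many-body interactions of unbounded range and no symmetry between its two phases. We handle it with the random walk expansion used for pinned free fields, as in Bolthausen and Velenik (2001). Our upper bound uses the cluster swap of van den Berg (1993).

### 1.3 Contributions

- We prove a lower bound that is doubly exponential in $(\log\frac1\kappa)^{2/3}$. It holds for small $\kappa$, typical noise and every image of amplitude $O(x_*)$ that crosses $x_*$ slowly enough (Theorem 2.2). It uses neither reversibility nor the Markov property.
- For $\kappa=d^{-u}$ and images bounded by $(1-\varepsilon)x_*$, we prove a polynomial upper bound for the stationary sticky Zig-Zag sampler without refreshment (Theorem 2.3).
- For the heart-shaped profile and smoothing parameters of [BGMS], with $\kappa=d^{-u}$ and $u\le1/5$, the two results give a sharp threshold in the peak brightness (Corollary 3.1).

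### 1.4 Outline

Section 2 states the main results, Section 3 applies them to the heart image, and Section 4 discusses their limits. Appendices A and B prove the lower bound. Appendix C proves the upper bound.

### 1.5 Notation

Write $\beta=\log(1/\kappa)$, $A=m+4c_1$ and $\alpha(x)=\{i:x_i\ne0\}$. For a set $S$ of pixels, $Q_S$ is the principal submatrix, $f(S)=\sum_{i\in S}f_i$, and $\partial S$ is the edge boundary in $\mathbb Z^2$. Recall that $|\partial S|\ge4\sqrt{|S|}$. The number of edges between $S$ and $S'$ is $e(S,S')$. The parameters $c_1,c_2,\sigma$ are fixed, and the positive constants $c,C$ may depend on them and change from line to line.

## 2 Local samplers for the denoising posterior

### 2.1 The class of samplers

A *sampler* is a process with $X(t)\sim\mu$ for every $t\ge0$. We consider two kinds.

- It is *continuous with speed $\bar v$* if its paths are locally absolutely continuous and $\mathbb E[\,|\dot X_i(t)|\mid X(t)]\le\bar v$ for all $i$ and almost all $t$.
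- It is *discrete with range $k$* if it moves only at integer times and each move changes $\alpha(X)$ in at most $k$ pixels. The non-zero values may change arbitrarily. In this case we put $\bar v=1$.

The stationary sticky Zig-Zag sampler with velocities $\pm1$ is continuous with speed 1, with or without subsampling or refreshment. So are the sticky Bouncy Particle and Boomerang samplers with standard Gaussian velocities, and the reversible jump Zig-Zag sampler. The law of the sticking times plays no role. The Gibbs sampler of [BGMS, Section 3.1] is discrete with range 1.

### 2.2 The critical brightness

Let $q(\theta)=m+c_1(4-2\cos\theta_1-2\cos\theta_2)$. For large $\beta$, define $y>0$ and $x_*$ by
$$
\frac{y^2}{2m}=\beta+\frac12\int_{[0,2\pi]^2}\Big(\log\frac{q(\theta)}{2\pi}-\frac1{\sigma^2q(\theta)}\Big)\frac{d\theta}{(2\pi)^2},\qquad x_*=\sigma^2y. \tag{2.1}
$$
Thus $x_*\sim\sigma^2\sqrt{2m\beta}$ as $\kappa\to0$.

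**Assumption 2.1.** The image satisfies $\|x^0\|_\infty\le C_0x_*$. There is an $r\times r$ square in $V$ on which

- the values at adjacent pixels differ by at most $C_0x_*/r$;
- $x^0$ takes a value at most $x_*-1$ and a value at least $x_*$.

### 2.3 A lower bound for images that cross the critical brightness

**Theorem 2.2.** Let $\gamma=5\sigma^2c_1^2/m$. There are $c>0$ and $\beta_0$, depending only on $c_1,c_2,\sigma,C_0$, such that the following holds. Suppose that $\beta\ge\beta_0$ and that Assumption 2.1 holds with $r^2\ge\kappa^{-\gamma}$. Put
$$
L_*=\exp(c\beta^{2/3}).
$$
With probability at least $1-\kappa^c$ over the noise, every continuous sampler with speed $\bar v$ and every discrete sampler with range at most $L_*$ satisfies
$$
\mathcal E(T)\ge\kappa^\gamma r^2\qquad\text{for all }0<T\le e^{L_*}/\bar v.
$$
If the sampler is a function of a stationary Markov process, then the total variation mixing time of that process, at level $1/4$, is at least $e^{L_*}/\bar v$.

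*Proof.* Appendix A defines a pattern of data, called a trap, that obstructs all these samplers. Appendix B shows that traps are plentiful and completes the proof. ∎

Take $r$ proportional to $n$. The time $e^{L_*}$ is superpolynomial in $d$ as soon as $\beta\ge C(\log\log d)^{3/2}$. If also $\beta=o(\log d)$, the error up to that time is $d^{1-o(1)}$, while its largest possible value is $d$.

For $\kappa=d^{-u}$ the theorem covers $u<1/\gamma$. Since $\gamma\to0$ as $c_1\to0$, it covers any given $u$ if the smoothing is weak enough. In particular, the condition number of $\Psi$ can be arbitrarily close to one.

### 2.4 An upper bound for darker images

**Theorem 2.3.** Fix $u>0$ and $\varepsilon\in(0,1)$. Let $\kappa=d^{-u}$ and $\|x^0\|_\infty\le(1-\varepsilon)x_*$. There is $C=C(c_1,c_2,\sigma,u,\varepsilon)$ such that, for large $d$, the following hold with probability at least $1-1/d$ over the noise.

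1. The stationary sticky Zig-Zag sampler, with velocities $\pm1$ and no refreshment, satisfies $\mathcal E(T)\le1/d$ for all $T\ge d^C$.
2. With posterior probability at least $1-1/d$, every connected component of $\alpha(x)$ has at most $C$ pixels.

*Proof.* See Appendix C. ∎

By the second statement, posterior draws in this polynomial regime contain no extended object.

## 3 Example: the heart image

The experiment in [BGMS, Section 4.2] has $c_1=2$, $c_2=0.1$ and $\sigma^2=0.5$, so that $\gamma=100/21$. Its image is a multiple of the profile
$$
\eta_\heartsuit(s_1,s_2)=\Big(1-s_1^2-\big(\tfrac54s_2-\sqrt{|s_1|}\big)^2\Big)^+,
$$
sampled on a grid of mesh $9/n$ in $[-4.5,4.5]\times[-4.1,4.9]$. The profile has maximum one.

**Corollary 3.1.** Take these parameters, $x^0=b\,x_*\eta_\heartsuit$ with fixed $b>0$, and $\kappa=d^{-u}$ with fixed $0<u\le1/5$. With probability tending to one as $d\to\infty$, the stationary sticky Zig-Zag sampler of Theorem 2.3 satisfies the bounds in Table 1.

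| Peak brightness | Error | Range of times |
|---|---|---|
| $b<1$ | $\mathcal E(T)\le 1/d$ | $T\ge d^C$ |
| $b>1$ | $\mathcal E(T)\ge c\,d^{1-\gamma u}$ | $T\le\exp(\exp(c(\log d)^{2/3}))$ |

*Table 1: The two regimes for the heart image. The constants depend on $b$ and $u$.*

*Proof.* The first row is Theorem 2.3. For $b>1$, take $s_1=\sqrt{1-1/b}$ and $s_2=\frac45\sqrt{s_1}$. At this point $b\,\eta_\heartsuit=1$, and the profile is smooth with non-zero gradient. A small fixed square around the point gives Assumption 2.1 with $r\ge cn$. Since $\gamma u<1$, Theorem 2.2 applies. ∎

## 4 Discussion

Theorem 2.2 limits what further work on sticky dynamics can achieve for this model. New reflection rules, other sticking times, Hamiltonian trajectories and better burn-in all leave the bound intact, provided that the sampler remains continuous with polynomially bounded speed. A discrete sampler can avoid it only by changing more than $L_*$ inclusion indicators in one move.

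The results have four limitations.

1. They are asymptotic as $\kappa\to0$, with brightness of order $\sqrt{\log(1/\kappa)}$. They make no claim about the experiment of [BGMS] at $\kappa=0.15$.
2. For $\kappa=d^{-u}$, the lower bound is not proved when $u>1/\gamma$.
3. We do not show that the exponent $2/3$ is optimal.
4. The upper bound assumes a stationary start, and its exponent is not optimised.

We also leave open whether a sampler with large cluster moves runs in polynomial time under Assumption 2.1.

## A Details of the lower bound: traps

### A.1 Expansion in paths

Integrating out the non-zero coordinates gives $\mu(\alpha=S)\propto w(S)$, where $w(\emptyset)=1$ and
$$
w(S)=(\kappa\sqrt{2\pi})^{|S|}(\det Q_S)^{-1/2}\exp\big(\tfrac12h_S'Q_S^{-1}h_S\big). \tag{A.1}
$$
This weight is multiplicative over connected components. Hence
$$
\mu(S\text{ is a union of components of }\alpha)\le w(S). \tag{A.2}
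$$

The matrix $P=I-\Lambda/4$ is symmetric and stochastic. We have $Q=A(I-\rho P)$, where $\rho=4c_1/A$ and $1-\rho=m/A$. For a path $\omega=(\omega_0,\dots,\omega_k)$ with $k\ge0$, put
$$
\nu_h(\omega)=\frac{\rho^k}2\prod_{l=1}^kP(\omega_{l-1},\omega_l)\,\Big(\frac{h_{\omega_0}h_{\omega_k}}A+\frac{\mathbf 1\{\omega_k=\omega_0\}}k\Big),
$$
omitting the last fraction when $k=0$. The power series for $Q_S^{-1}$ and $\log\det Q_S$ give
$$
\log w(S)=-\beta'|S|+\sum_{\omega\subset S}\nu_h(\omega),\qquad\beta'=\beta-\tfrac12\log(2\pi/A). \tag{A.3}
$$

### A.2 Construction

Let $c_0>0$ be a small constant, to be fixed in Lemma B.1. Let $L$ be the largest power of two not exceeding $\exp(c_0\beta^{2/3})$, and set
$$
M=L^2,\qquad J=\frac{c_1y^2}{m^2},\qquad\eta=\frac{m^2}{4A^2},\qquad K=\frac{3584}\eta,\qquad N_0=\eta^2L^2.
$$
Throughout Appendices A and B, $\beta$ is large and $o(\cdot)$ refers to $\beta\to\infty$. Note that $J$ is of order $\beta$ and that $\log M=o(\beta)$.

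Let $B_j$ be concentric squares of side $2j$, centred at a pixel corner $z$, with $D=B_{8M}\subset V$. The matrix $G=Q_D^{-1}$ is symmetric and entrywise non-negative, with row sums at most $1/m$. For $i\in B_{7M}$ and $S\subset B_{7M}$,
$$
(G\mathbf 1)_i=\frac1m+O(\rho^M),\qquad\Big\|G\mathbf 1_S-\frac{\mathbf 1_S}m\Big\|_1\le\frac{2c_1}{m^2}|\partial S|. \tag{A.4}
$$
The first estimate follows from the power series. The second follows from $\mathbf 1_S=mG\mathbf 1_S+c_1G\Lambda\mathbf 1_S$. The isoperimetric inequality also gives
$$
|S\cap B_L|\le L|\partial S|,\qquad|S|\le4M|\partial S|. \tag{A.5}
$$

For $g\in\mathbb R^D$, define the effective field
$$
\phi^g_i=-\beta'+\sum_{\omega\subset D,\ \omega_0=i}\nu_g(\omega)=-\beta'+\tfrac12g_i(Gg)_i+\tfrac12\sum_{k\ge1}\frac{\rho^k}k(P_D^k)_{ii}. \tag{A.6}
$$
Call $g$ *neutral* if
$$
\|g-y\mathbf 1\|_\infty\le\beta^{2/5}\qquad\text{and}\qquad|\phi^g(S)|\le\frac{\eta J}{100}|\partial S|\quad\text{for all }S\subset B_{7M}.
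$$
For $0\le s\le1.1$, define the perturbation
$$
\Delta_s=\frac{mJ}y\Big(\frac sL\mathbf 1_{B_L}-\frac KM\mathbf 1_D\Big).
$$

The square $D$ is a *trap* if $h_D=g+\Delta_s$ for some neutral $g$ and some $s\in[0,1.1]$, and
$$
W(h_D):=\sum_{S\subset B_{4M},\ |S\cap B_L|\ge N_0}w(S)\in[1,2].
$$
It is *tame* if $|h_j|\le y\|j-z\|_\infty$ for all $j\in V\setminus D$. Being a trap is a closed condition on the data inside $D$. Being tame depends only on the data outside $D$.

### A.3 Volume and surface terms

**Lemma A.1.** Let $h_D=g+\Delta_s$, with $g$ neutral and $s\in[0,1.1]$. For $S\subset B_{7M}$, put
$$
\mathrm{Vol}_s(S)=J\Big(\frac{s|S\cap B_L|}L-\frac{K|S|}M\Big).
$$
Then
$$
\mathrm{Vol}_s(S)-0.53J|\partial S|\le\log w(S)\le\mathrm{Vol}_s(S)-\eta J|\partial S|. \tag{A.7}
$$
If $D$ is also tame, then for $\alpha\subset V$ and $S\subset\alpha\cap B_{7M}$,
$$
w(\alpha)\le w(S)\,w(\alpha\setminus S)\,e^{2Je(S,\alpha\setminus S)}. \tag{A.8}
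$$

*Proof.* On $D$ we have $|h_i-y|\le y/100$. Fix a directed edge $(i,j)$ with an endpoint in $B_{7M}$, and let $H=\sum_{k\ge0}\rho^kP^k|h|$. Split each path that uses the edge at one of its traversals. This bounds the sum of $|\nu_h|$ over all such paths by
$$
\frac\rho8\Big(\frac{H_iH_j}A+\frac1{(1-\rho)^2}\Big).
$$
If $D$ is tame, pixels outside $D$ contribute at most $\sum_{k\ge M}\rho^ky(8M+k)=o(1)$ to $H_i$ and $H_j$. Both are therefore at most $1.01y/(1-\rho)+o(1)$, and the displayed quantity is at most $0.52J$. For paths contained in $D$, this bound holds without tameness.

A path in $\alpha$ that lies in neither $S$ nor $\alpha\setminus S$ uses an edge between them, in one of two directions. Hence (A.3) gives (A.8).

Next, (A.3) and (A.6) give $\log w(S)=\phi^h(S)-\mathrm{Per}(S)$. Here $\mathrm{Per}(S)$ is the total weight of the paths in $D$ that start in $S$ and leave it. These weights are non-negative, and each such path uses an edge of $\partial S$ outwards. Each one-step path of this kind weighs at least $\rho(0.99y)^2/(8A)\ge1.96\,\eta J$. Thus
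$$
1.96\,\eta J|\partial S|\le\mathrm{Per}(S)\le0.52J|\partial S|.
$$

Finally, writing $\Delta=\Delta_s$,
$$
\phi^h(S)-\phi^g(S)=\tfrac12\sum_{i\in S}\big(\Delta_i(Gg)_i+g_i(G\Delta)_i+\Delta_i(G\Delta)_i\big).
$$
We have $\|\Delta\|_\infty=o(1)$. By (A.4) and (A.5), both $\sum_S|\Delta_i|$ and $\sum_S(G|\Delta|)_i$ are at most $Cy|\partial S|$. Replacing $g$ by $y\mathbf 1$ and dropping the quadratic term therefore costs $o(J)|\partial S|$. By (A.4), what remains is
$$
\frac ym\Delta(S)+o(J)|\partial S|=\mathrm{Vol}_s(S)+o(J)|\partial S|.
$$
Since $g$ is neutral and $\eta\le1/4$, (A.7) follows. ∎

### A.4 The bottleneck

Let $N(x)=|\alpha(x)\cap B_L|$.

**Lemma A.2.** If $D$ is a tame trap, then
$$
\mu(N_0/8\le N<N_0)\le e^{-cJL},\qquad\tfrac12-o(1)\le\mu(N\ge N_0)\le\tfrac23+o(1).
$$

*Proof.* A set $S\subset B_{7M}$ is determined by $\partial S$, and $D$ contains at most $512M^2$ edges. So, for $\lambda>0$,
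$$
\sum_{S\subset B_{7M},\ |\partial S|\ge\lambda}e^{-\eta J|\partial S|/2}\le e^{-\eta J\lambda/4}\big((1+e^{-\eta J/4})^{512M^2}-1\big)=o(1)\,e^{-\eta J\lambda/4}. \tag{A.9}
$$
If $|S\cap B_L|<N_0$, then $|S\cap B_L|/L\le\eta\sqrt{|S|}\le\eta|\partial S|/4$. Hence (A.7) gives
$$
w(S)\le e^{-\eta J|\partial S|/2}\qquad\text{for }S\subset B_{7M}\text{ with }|S\cap B_L|<N_0. \tag{A.10}
$$

*Step 1: crossings are unlikely.* Let $R_j=B_j\setminus B_{j-1}$. For $t\in\{M,4M\}$, let $\mathcal C_t$ be the event that $\alpha$ meets every ring $R_j$ with $t<j\le t+3M$. We show that
$$
\mu(\mathcal C_t)\le e^{-\eta JM/2}. \tag{A.11}
$$
Fix $\alpha\in\mathcal C_t$, and call $j$ *thin* if $|\alpha\cap R_j|\le\eta M/8$. Choose two indices as follows.

- Let $j_1$ be the first thin index in $(t,t+M]$, or $t+1$ if there is none.
- Let $j_2$ be the first thin index in $(t+2M,t+3M]$, or $t+3M$ if there is none.

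Put $S=\alpha\cap(B_{j_2}\setminus B_{j_1-1})$, which is disjoint from $B_L$.

If one of the two ranges has no thin index, then $|S|\ge\eta M^2/8$. The ring chosen in that range then has at most $56M\le448|S|/(\eta M)$ pixels. Every edge from $S$ to $\alpha\setminus S$ starts in $R_{j_1}$ or $R_{j_2}$, and each pixel there starts at most two such edges. In all cases, therefore,
$$
2e(S,\alpha\setminus S)\le4\big(|\alpha\cap R_{j_1}|+|\alpha\cap R_{j_2}|\big)\le\eta M+K|S|/M.
$$
The set $S$ meets the $M$ middle rings, and so meets at least $M$ distinct rows or columns. Each of these lines contains two edges of $\partial S$, so $|\partial S|\ge2M$. Now (A.7) and (A.8) give
$$
w(\alpha)\le w(\alpha\setminus S)\,e^{\eta JM-\eta J|\partial S|}\le w(\alpha\setminus S)\,e^{-\eta J|\partial S|/2}.
$$
The map $\alpha\mapsto(\alpha\setminus S,S)$ is injective. Summing and using (A.9) proves (A.11).

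*Step 2: intermediate values of $N$.* Let $S$ be the union of the components of $\alpha$ that meet $B_L$. Outside $\mathcal C_M$ we have $S\subset B_{4M}$. If $N\ge N_0/8$, then $|\partial S|\ge\eta L$. By (A.2) and (A.9)–(A.11),
$$
\mu(N_0/8\le N<N_0)\le e^{-\eta JM/2}+e^{-\eta^2JL/4}.
$$

*Step 3: balance.* Suppose that a component of $\alpha$ meets $R_{4M+1}$. If it meets $B_M$, then $\mathcal C_M$ occurs. If it leaves $B_{7M}$, then $\mathcal C_{4M}$ occurs. Otherwise it is a non-empty subset of $B_{7M}\setminus B_L$. By (A.2) and (A.9)–(A.11), the three cases have total probability $o(1)$.

Given that $\alpha$ misses $R_{4M+1}$, the law of $\alpha\cap B_{4M}$ is proportional to $w$. The sets with $N\ge N_0$ have total weight $W\in[1,2]$. The others have total weight $1+o(1)$, by (A.9) and (A.10). Hence $\mu(N\ge N_0)=W/(1+W)+o(1)$. ∎

### A.5 Consequences for samplers

**Lemma A.3.** Let $D$ be a tame trap. Let $X$ be continuous with speed $\bar v$, or discrete with range at most $L$. If $0<T\le e^L/\bar v$, then
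$$
\mathbb P\big(N(X(0))<N_0/8\le N(X(t))\big)\le e^{-L}\qquad\text{for all }t\le T, \tag{A.12}
$$
and $\mathbb E\sum_{i\in B_L}(\hat p_i(T)-p_i)^2\ge1$.

*Proof.* A discrete sampler that leaves $\{N<N_0/8\}$ lands in $\{N_0/8\le N<N_0\}$. A union bound over its steps gives (A.12).

For a continuous sampler, we replace $N$ by the Lipschitz function
$$
F(x)=\sum_{i\in B_L}\min(e^J|x_i|,1)\le N(x).
$$
Let $\Omega_0$ be the event that at least $N_0/2$ pixels of $B_L$ have $0<|x_i|<e^{-J}$. Given $\alpha$, the vector $x_\alpha$ is Gaussian. Each of its coordinates has variance at least $1/A$ given any set of the others. A union bound over sets of $\lceil N_0/2\rceil$ pixels gives
$$
\mu(\Omega_0)\le(4L^2\sqrt A\,e^{-J})^{N_0/2}.
$$
So $\Omega=\Omega_0\cup\{N_0/8\le N<N_0\}$ satisfies $\mu(\Omega)\le e^{-cJL}$. Outside $\Omega$, either $F\le N<N_0/8$ or $F\ge N_0/2$.

Let $f=\min\{1,(8F/N_0-1)^+\}$. This function is locally constant outside $\{N_0/8\le F\le N_0/4\}$, which is a subset of $\Omega$. Therefore
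$$
\mathbb E|f(X(t))-f(X(0))|\le\frac{8e^J}{N_0}\sum_{i\in B_L}\int_0^t\mathbb E\big[|\dot X_i(s)|\mathbf 1_\Omega(X(s))\big]ds\le Ce^J\bar vt\,\mu(\Omega).
$$
On the event in (A.12), either $X(t)\in\Omega$ or $f$ has changed from 0 to 1. The event thus has probability at most $(1+Ce^{J+L})e^{-cJL}\le e^{-L}$.

For the second claim, let $\bar N=\sum_{i\in B_L}\hat p_i(T)$, the time average of $N$. By (A.12),
$$
\mathbb E\big[(\bar N-N_0/8)^+;\ N(X(0))<N_0/8\big]\le4L^2e^{-L}.
$$
Lemma A.2 gives $\mu(N<N_0/8)\ge1/3-o(1)$. Hence $\bar N\le N_0/4$ with probability at least $1/4$. The same lemma gives $\sum_{i\in B_L}p_i\ge0.45N_0$. By Cauchy–Schwarz, the expected squared error on $B_L$ is at least
$$
\frac14\cdot\frac{(N_0/5)^2}{4L^2}=\frac{\eta^4L^2}{400}\ge1.\qquad∎
$$

## B Details of the lower bound: occurrence of traps

### B.1 Typical noise is neutral

We use two published estimates.

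- *Lattice animals* (Ding and Wirth, 2023, Theorem 1.6). Let $(\zeta_i)_{i\in\mathbb Z^2}$ be independent standard Gaussians and let $k\ge3$. The maximum of $\zeta(S)/|\partial S|$ over connected sets $S\subset[-k,k]^2$ containing the origin has expectation at most $C(\log k)^{3/4}$.
- *Hanson–Wright inequality* (Rudelson and Vershynin, 2013). For a standard Gaussian vector $\zeta$, a matrix $H$ and $t>0$, with probability at least $1-2e^{-t}$,
$$|\zeta'H\zeta-\operatorname{tr}H|\le C\big(\|H\|_{\rm HS}\sqrt t+\|H\|_{\rm op}\,t\big).$$

**Lemma B.1.** Let $(\zeta_i)_{i\in D}$ be independent $N(0,\sigma^{-2})$ variables. If $c_0$ is small enough, then $y\mathbf 1+\zeta$ is neutral with probability $1-o(1)$.

*Proof.* The constants $C$ in this proof do not depend on $c_0$. With probability $1-o(1)$ we have $\|\zeta\|_\infty\le C\sqrt{\log M}\le\beta^{2/5}$.

For $i\in B_{7M}$, the quantities $G_{ii}$ and $\sum_k\rho^k(P_D^k)_{ii}/k$ differ by $O(\rho^M)$ from their values on $\mathbb Z^2$. Those values are the averages of $1/q$ and $-\log(q/A)$ over $[0,2\pi]^2$. The definition (2.1) of $y$ therefore gives $\mathbb E\phi_i^{y\mathbf 1+\zeta}=O(\beta\rho^M)$.

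Put $\chi_i=\zeta_i(G\zeta)_i-G_{ii}/\sigma^2$. By (A.4)–(A.6), uniformly in $S\subset B_{7M}$,
$$
\phi^{y\mathbf 1+\zeta}(S)=\frac ym\zeta(S)+\frac12\chi(S)+o(J)|\partial S|. \tag{B.1}
$$

*The linear term.* Each ratio $\zeta(S)/|\partial S|$ has variance at most $1/(16\sigma^2)$. By Gaussian concentration, a maximum of such ratios exceeds its mean by $t$ with probability at most $e^{-8\sigma^2t^2}$. Apply the lattice animal bound around each pixel of $D$, to both $\zeta$ and $-\zeta$, and take a union bound. With probability $1-o(1)$,
$$
|\zeta(S)|\le C(\log M)^{3/4}|\partial S| \tag{B.2}
$$
for all connected $S\subset D$. Summing over components extends this to all $S\subset D$.

*The quadratic term.* For a dyadic subsquare $I$ of $D$ with side $\ell$, the sum $\chi(I)$ is a centred quadratic form with matrix $\operatorname{diag}(\mathbf 1_I)G$. This matrix has operator norm at most $1/m$ and Hilbert–Schmidt norm at most $\ell/m$. By the Hanson–Wright inequality, with probability $1-o(1)$ all dyadic squares satisfy
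$$
|\chi(I)|\le C\big(\ell\sqrt{\log M}+\log M\big).
$$
Let $E_\ell$ denote averaging over the dyadic squares of side $\ell$. Telescoping gives
$$
\chi(S)=\langle E_{16M}\chi,\mathbf 1_S\rangle+\sum_{\ell=1,2,4,\dots,8M}\langle E_\ell\chi,\ \mathbf 1_S-E_{2\ell}\mathbf 1_S\rangle.
$$
Joining each pair of pixels in a square along a row and a column shows that $\|\mathbf 1_S-E_{2\ell}\mathbf 1_S\|_1\le C\ell|\partial S|$. The term at scale $\ell$ is therefore at most $C(\sqrt{\log M}+\ell^{-1}\log M)|\partial S|$ in absolute value. By (A.5), the first term is at most $C\sqrt{\log M}\,|\partial S|$. Hence
$$
|\chi(S)|\le C(\log M)^{3/2}|\partial S|. \tag{B.3}
$$

Since $\log M\le2c_0\beta^{2/3}$, (B.1)–(B.3) give
$$
|\phi^{y\mathbf 1+\zeta}(S)|\le\big(Cc_0^{3/4}+Cc_0^{3/2}+o(1)\big)J|\partial S|.
$$
For small $c_0$, the bracket is at most $\eta/100$. ∎

### B.2 The probability of a trap

Let $x_\dagger=\sigma^2\big(y-mJK/(yM)\big)$. For large $\beta$, this lies in $[x_*-1,x_*]$.

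**Lemma B.2.** If $|x_i^0-x_\dagger|\le1/M$ on $D$, then $D$ is a trap with probability at least $\kappa^{0.98\gamma}$.

*Proof.* Fix a neutral $g$ and consider $W_s=W(g+\Delta_s)$. By (A.7) and (A.9), $W_0=o(1)$. The term $S=B_L$ alone gives
$$
\log W_{1.1}\ge4.4JL-4KJ-0.53\cdot8JL>\log2.
$$
By (A.1), every term of $W_s$ satisfies
$$
\Big|\frac d{ds}\log w(S)\Big|=\frac{mJ}{yL}\,\big|\mathbf 1_{S\cap B_L}'Q_S^{-1}h_S\big|\le\frac{mJ}{yL}\cdot4L^2\cdot\frac{1.01y}m\le5JL.
$$
So the set of $s\in[0,1.1]$ with $W_s\in[1,2]$ has measure at least $\log2/(5JL)$. By Lemma B.1 and Fubini's theorem, there is a deterministic $s$ for which the data $y\mathbf 1+\Delta_s+\zeta$ form a trap with probability at least $1/(20JL)=e^{-o(\beta)}$.

The actual data $h_D$ have the law of $x_D^0/\sigma^2+\zeta$. The choice of $x_\dagger$ cancels the constant part of $\Delta_s$. In units of the noise, the two means are therefore at distance
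$$
\sigma\big\|y\mathbf 1+\Delta_s-x^0_D/\sigma^2\big\|_2\le2.2\,\sigma\frac{mJ}y+O(1)=2.2\,\frac{\sigma c_1y}m+O(1).
$$
Half the square of the right side is $(0.968+o(1))\gamma\beta$.

For a standard Gaussian vector $Z$, a vector $a$ and a Borel set $E$, the Neyman–Pearson lemma gives
$$
\mathbb P(Z+a\in E)\ge\Phi\big(\Phi^{-1}(\mathbb P(Z\in E))-\|a\|_2\big),
$$
where $\Phi$ is the normal distribution function. Since $\Phi^{-1}(e^{-o(\beta)})\ge-o(\sqrt\beta)$, the probability of a trap is at least $\exp(-(0.968+o(1))\gamma\beta)$. ∎

### B.3 Proof of Theorem 2.2

In the square of Assumption 2.1, follow a lattice path from a value at most $x_*-1$ to a value at least $x_*$. Some pixel on the path has value within $C_0x_*/r$ of $x_\dagger$. Take a subsquare of side $\lfloor r/(3C_0x_*M)\rfloor$ that contains this pixel. Throughout the subsquare, $|x^0_i-x_\dagger|\le1/M$.

Since $r\ge\kappa^{-\gamma/2}$ and $M=\kappa^{-o(1)}$, the subsquare contains $r^2\kappa^{o(1)}$ disjoint translates of $D$. Let $\lambda$ be the expected number of traps among them. By Lemma B.2,
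$$
\lambda\ge r^2\kappa^{0.99\gamma}\ge\kappa^{-0.01\gamma}.
$$
The translates are traps independently. By Chebyshev's inequality, there are at least $\lambda/2$ traps with probability at least $1-4/\lambda$.

Since $|x_j^0|/\sigma^2\le C_0y$, a given translate fails to be tame with probability at most
$$
\sum_{j\notin D}2\exp\big(-\sigma^2y^2\|j-z\|_\infty^2/8\big)\le\kappa.
$$
This event is independent of the same translate being a trap. By Markov's inequality, at most $\lambda/4$ traps fail to be tame, with probability at least $1-4\kappa$.

With probability at least $1-\kappa^c$, there are thus at least $\lambda/4\ge\kappa^\gamma r^2$ disjoint tame traps. Take $c\le c_0/2$, so that $L_*\le L$. Summing Lemma A.3 over these traps gives the bound on $\mathcal E(T)$.

For the mixing time, fix one tame trap and condition on $N(X(0))<N_0/8$. By (A.12), the event $N(X(t))\ge N_0$ then has probability $o(1)$ for every $t\le e^L/\bar v$. Its stationary probability is at least $1/2-o(1)$. ∎

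## C Details of the upper bound

In this appendix, constants may also depend on $u$ and $\varepsilon$.

Write $z=(x,v)$ for a state of the sticky Zig-Zag process. Pixel $j$ is *active* if $x_j\ne0$ and *frozen* if it is stuck at zero. By [BGMS, Theorem 2.2], the law $\hat\mu$ under which $x\sim\mu$ and $v$ is independent and uniform is stationary. The dynamics have three parts.

- Along the deterministic flow, active pixels move with velocity $v_j$ and freeze on reaching zero.
- An active pixel flips its velocity, $z\mapsto F_jz$, at rate $(v_j\partial_j\Psi)^+$.
- A frozen pixel is released with its stored velocity, $z\mapsto T_jz$, at rate $\kappa$.

### C.1 Components are small

Put $\xi=h-x^0/\sigma^2$. We have $\mathbb Ee^{\sigma^2\xi_j^2/4}=\sqrt2$, and there are at most $dC^k$ connected sets of size $k$. A union bound shows that, with probability at least $1-1/d$,
$$
\sum_{j\in U}\xi_j^2\le C(|U|+\log d)\qquad\text{for all connected }U\subset V. \tag{C.1}
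$$
Assume (C.1) from now on. In particular, $\|h\|_\infty\le C\sqrt{\log d}$.

Given $\alpha$, each coordinate of $x$ is Gaussian, with absolute mean at most $\|h\|_\infty/m$ and variance at most $1/m$. For a suitable $R=C\sqrt{\log d}$, the set $\mathcal K=\{\|x\|_\infty\le R\}$ therefore has probability at least $1-d^{-3}$.

**Lemma C.1.** Let $x,x'$ be independent draws from $\mu$. Let $U_i$ be the component of $i$ in $\alpha(x)\cup\alpha(x')$, taken to be empty if $i$ lies in neither set. There is a constant $k_0$ such that $\mathbb P(|U_i|>k_0)\le d^{-3}$ for all $i$.

*Proof.* We have $h_j^2\le(1-\varepsilon)y^2+C\xi_j^2$ and $y^2/(2m)\le\beta+C$. Since all eigenvalues of $Q_S$ are at least $m$, (A.1) gives
$$
w(S)\le\prod_{j\in S}\exp(-\varepsilon\beta+C+C\xi_j^2).
$$
For a connected set $U$ containing $i$, (A.2) and (C.1) then give
$$
\mathbb P(U_i=U)\le\sum_{S\cup S'=U}w(S)w(S')\le d^C(Cd^{-\varepsilon u})^{|U|}.
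$$
Sum over the at most $C^k$ such sets of each size $k>k_0$. ∎

A union bound over $i$ proves part 2 of Theorem 2.3.

### C.2 Time averages are almost invariant

Let $P_s$ be the semigroup of the process and let $0\le f\le1$ be measurable. For $t\ge1$, put $f_t=t^{-1}\int_0^tP_sf\,ds$. For a set $U$ of pixels, let $z^U$ be the state $z$ with every pixel of $U$ frozen with velocity $+1$.

**Lemma C.2.** If $|U|\le k_0$, then $\int_{\mathcal K}|f_t(z)-f_t(z^U)|\,\hat\mu(dz)\le d^Ct^{-1/6}$.

*Proof.* Write $g=f_t$ and $b=(P_tf-f)/t$, so that $0\le g\le1$ and $|b|\le1/t$.

*Step 1: elementary moves.* From every starting point,
$$
\mathcal M_s=g(Z_s)-g(Z_0)-\int_0^sb(Z_{s'})\,ds'
$$
is a martingale. A flip or release occurs within time $s$ with probability $O(s)$, locally uniformly in the starting point. Hence $g$ is locally Lipschitz along the flow. By the form of the extended generator [BGMS, Proposition 2.1], its derivative along the flow is
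$$
\mathcal Dg=b-\sum_{j\text{ active}}(v_j\partial_j\Psi)^+(g\circ F_j-g)-\kappa\sum_{j\text{ frozen}}(g\circ T_j-g).
$$
The expected sum of the squared jumps of $\mathcal M$ on $[0,t]$ is at most $\mathbb E\mathcal M_t^2\le9$. In stationarity, this gives
$$
\int\Big(\sum_{j\text{ active}}(v_j\partial_j\Psi)^+(g\circ F_j-g)^2+\kappa\sum_{j\text{ frozen}}(g\circ T_j-g)^2\Big)d\hat\mu\le\frac9t. \tag{C.2}
$$
By symmetry in $v_j$, we may replace $(v_j\partial_j\Psi)^+$ by $|\partial_j\Psi|/2$ in (C.2). Given that $j$ is active and given the other coordinates, $\partial_j\Psi$ is $N(0,Q_{jj})$. So the mean total jump rate is at most $Cd$. Also, $j$ is active with $|\partial_j\Psi|\le t^{-1/3}$ with probability at most $Ct^{-1/3}$. Cauchy–Schwarz now yields
$$
\int_{j\text{ active}}|g\circ F_j-g|\,d\hat\mu+\int_{j\text{ frozen}}|g\circ T_j-g|\,d\hat\mu+\int|\mathcal Dg|\,d\hat\mu\le d^Ct^{-1/3}. \tag{C.3}
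$$

We also need a density comparison. For each pixel, take Lebesgue measure plus $\delta_0$ as reference measure for $x_j$, and counting measure for $v_j$. The density of $\hat\mu$ is proportional to $\kappa^{|\alpha|}e^{-\Psi}$. On $\{\|x\|_\infty\le R+1\}$ we have $|\partial_j\Psi|\le C\sqrt{\log d}$. Within this set, change one pixel arbitrarily and move each of the others by at most $1/d$, without changing which of them are active. The density then changes by a factor at most $d^C$.

*Step 2: freezing one pixel.* Fix $i$ and put $\tau=t^{-1/6}/d$. Let $\mathcal K'\subset\mathcal K$ consist of the states with $|x_j|>\tau$ for every active $j\ne i$. Then
$$
\hat\mu(\mathcal K\setminus\mathcal K')\le Cd\tau=Ct^{-1/6}.
$$

Define a *round* as four operations:

1. Follow the flow for time $\tau$.
2. Flip all active pixels other than $i$, one at a time.
3. Follow the flow for time $\tau$.
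4. Flip the same pixels back.

On $\mathcal K'$, a round advances pixel $i$ by time $2\tau$ and restores all other pixels. Starting in $\mathcal K'$, first flip $i$ if it is moving away from zero, and then perform $\lceil R/(2\tau)\rceil$ rounds. This freezes $i$ and leaves the other pixels unchanged.

At every stage of this procedure, the image of $\mathbf 1_{\mathcal K'}\hat\mu$ is at most $d^C\hat\mu$. Indeed, the other pixels are moved by an injection that preserves their reference measure. The map on pixel $i$ sends the reference measure on $[-R,R]\times\{\pm1\}$ to at most $C(1+R)$ times itself. The density comparison gives the claim.

By (C.3), the integrated change of $g$ over the whole procedure is at most $d^C\tau^{-1}t^{-1/3}\le d^Ct^{-1/6}$.

*Step 3: changing the stored velocity.* It remains to treat the states of $\mathcal K'$ in which $i$ is frozen with velocity $-1$. Draw $s$ uniformly from $(0,\tau)$. Release $i$, follow the flow for time $s$, and flip all active pixels, including $i$. Follow the flow for time $s$ again, and flip the other active pixels back. The final state is $z^{\{i\}}$.

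During either stretch of flow, and during the flips between them, the current state is a function of $z$ and $|x_i|$. This function is injective and preserves the reference measure. Hence the occupation measure of each stretch is at most $d^C\hat\mu$. The measures of the states at which flips are made are at most $d^C\tau^{-1}\hat\mu$. By (C.3), the integrated change of $g$ is again at most $d^Ct^{-1/6}$.

This proves the lemma for $U=\{i\}$. The map $z\mapsto z^{\{i\}}$ sends $\mathbf 1_{\mathcal K}\hat\mu$ to at most $d^C\mathbf 1_{\mathcal K}\hat\mu$. Treating the at most $k_0$ pixels of $U$ in turn gives the general case. ∎

### C.3 Proof of Theorem 2.3, part 1

Fix $i$ and let $f=\mathbf 1\{x_i\ne0\}$. Take independent states $Z,Z'$ with law $\hat\mu$, and let $U_i$ be as in Lemma C.1. Exchange the positions and velocities of the two copies on $U_i$, obtaining $\tilde Z,\tilde Z'$.

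This exchange is an involution that leaves $U_i$ unchanged. Both copies vanish at the pixels outside $U_i$ that are adjacent to it, so the exchange preserves $\Psi(x)+\Psi(x')$. It therefore preserves $\hat\mu\otimes\hat\mu$. Since $f(\tilde Z)=f(Z')$,
$$
\operatorname{Cov}_{\hat\mu}(f,f_t)=\mathbb E\big[f(Z')\big(f_t(\tilde Z)-f_t(Z)\big)\big].
$$

Outside an event of probability at most $3d^{-3}$, we have $|U_i|\le k_0$ and $Z,\tilde Z\in\mathcal K$. On $\{U_i=U\}$ we have $Z^U=\tilde Z^U$. The number of connected sets $U\ni i$ with $|U|\le k_0$ is bounded by a constant. Applying Lemma C.2 to both $Z$ and $\tilde Z$ gives
$$
|\operatorname{Cov}_{\hat\mu}(f,f_t)|\le3d^{-3}+d^Ct^{-1/6}.
$$
The same bound holds trivially for $0<t<1$. By stationarity,
$$
\mathbb E\big(\hat p_i(T)-p_i\big)^2=\frac2{T^2}\int_0^Tt\operatorname{Cov}_{\hat\mu}(f,f_t)\,dt\le3d^{-3}+2d^CT^{-1/6}.
$$
Summing over $i$ gives $\mathcal E(T)\le1/d$ once $T$ exceeds a sufficiently large power of $d$. ∎
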